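# Domain Generalisation via Posterior Risk Matching: The Exact Number of Domains under Nonlinear Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when domain generalisation (DG) is possible if the input is an unknown, arbitrary injective function of invariant and spurious features. Matching risk distributions across training domains turns out to be insufficient: with continuous spurious features, every invariance penalty generically prefers a spurious predictor, however many domains are observed. We therefore introduce **P**osterior **R**isk **M**atching (PRM), which matches risk distributions across the output values of a domain discriminator. PRM has a closed form, and it attains the optimal invariant error whenever any learner can. With $K$ classes and $d$ spurious dimensions, exactly $\lfloor d/K\rfloor+2$ generic domains are needed, with no parametric assumption on the features. At this threshold the training distributions may have to be known to exponential accuracy, whereas a constant factor more domains makes polynomial accuracy enough. We also settle the nonlinear case of the two standard Gaussian models of DG. Their minimax error drops from $1/2$ to the optimum at $d+1$ domains for isotropic covariances, and at $\lfloor d/2\rfloor+2$ domains for general ones.

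## 1. Introduction

A classifier trained on a few domains often relies on features whose relation to the label changes at test time. Most DG methods respond by forcing some statistic to agree across the training domains. Risk Distribution Matching (RDM), due to Nguyen et al. [1], uses the whole distribution of the per-sample loss. Its hypothesis is shared by much of the field: agreement on the training domains should lead to an invariant predictor.

The standard model for testing this hypothesis is that of Rosenfeld et al. [3]. The input is $X=g(C,S)$, where $C$ is invariant, $S$ is spurious and the mixing $g$ is injective. For linear $g$, several methods provably succeed from few domains [3–6]. Deep networks are used because $g$ is nonlinear, however, and Chen et al. [4] leave that case open. Does matching work there? If it does not, what does, and from how many domains?

In this paper, we answer all three questions. Our starting point is the discriminator that predicts the domain from the input and the label. Adversarial methods try to fool it, but we use its output as a feature. The invariant variables cancel from this output, which therefore gives $K(m-1)$ measurements of $S$ alone when there are $m$ domains. If these measurements determine what $S$ says about the label, that information can be divided out. If they do not, no learner can remove it. Our contributions are as follows.

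- We prove that RDM, and every other invariance penalty, generically fails for every finite number of domains (Theorem 1).
- We introduce PRM and compute the minimax test error of an arbitrary family of training domains. This gives a necessary and sufficient condition for DG, and PRM succeeds whenever it holds (Theorems 2 and 3).
- We show that the exact number of generic domains is $\lfloor d/K\rfloor+2$ (Theorem 4), and we find the exact thresholds in the Gaussian models (Theorem 7).
- We prove error bounds that are uniform over all mixings, and we show that their dependence on the number of domains cannot be essentially improved (Theorems 5 and 6).

## 2. Related Work

**Domain generalisation.** For linear mixing, IRM [2] needs about $d+1$ domains [3]. When covariances vary, $O(\log d)$ or even $O(1)$ domains suffice [4, 5], and class means give $\lceil d/K\rceil+1$ [6]. Our count for arbitrary mixing exceeds the last figure by at most one, while the gain from covariances shrinks to a factor of two. Dwork et al. [7] count domains for a different task, in which training and test domains are drawn from one meta-distribution.

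**Distribution matching.** Existing methods align features [8], class-conditional features [9], mean risks [10] or risk distributions [1]. For nonlinear mixing, Rosenfeld et al. [3] construct a nearly optimal solution of the IRM objective that fails at test time. Kamath et al. [11] give examples in which IRM selects the wrong predictor. Theorem 1 concerns exact global optima, all such penalties at once, and generic domains.

**Invariance and causality in DG.** Latent variables can be identified from auxiliary labels in exponential families [12, 13], and this has been applied to DG [14, 15]. The idea of recovering them by classifying the domain goes back to [12]. Two results are closest to ours:

- X. Wang et al. [15] identify a latent covariate from a factorised exponential family with $k$ statistics per coordinate when $Km>dk$, and then balance on it.
- Z. Li et al. [16] identify the changing block from $d+1$ domains, and also exploit labels. They assume smooth mixing, conditionally independent coordinates and a rank condition at every point.

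Both are sufficient conditions at the population level. We drop these assumptions, prove a converse for all learners, and control the effect of estimation error.

Dividing out a bias-only classifier is familiar when the nuisance is known [17, 18], and Bao et al. [19] learn unstable features by contrasting domains. Our proofs borrow measure-preserving maps from nonlinear ICA [20], averaging from the Hunt–Stein argument, and dimension counting from probabilistic embedding theorems [21].

## 3. Preliminaries

The label $Y\in\{1,\dots,K\}$, $K\ge2$, has probabilities $\pi_y>0$. The latent variable $Z=(C,S)$ takes values in a standard Borel space. In training domain $e\in\{1,\dots,m\}$,

$$
P_e(y,dc,ds)=\pi_y\,p_y(c)\,q_{e,y}(s)\,\mu(dc)\,\nu(ds),\qquad X=g(C,S). \tag{1}
$$

Here $\mu,\nu$ are $\sigma$-finite and all densities are strictly positive. The *mixing* $g$ is any Borel map into a standard Borel space that is injective on a set of full measure.

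A *test domain* $Q$ replaces $q_{e,y}$ by arbitrary $\nu$-densities $q_y$. It is *neutral* if $q_y$ does not depend on $y$. The *optimal invariant predictor* is

$$f^*_y(X)=P(Y=y\mid C).$$

Its log-loss $R^*$ and classification error $\mathrm{err}^*$ are the same in all domains. It is the Bayes predictor in every neutral domain, so it is minimax optimal even for someone who knows $g$.

We write $P$ for the pooled distribution, with the domain index $E$ uniform, and put $\bar q_y=\frac1m\sum_e q_{e,y}$. Expectations refer to $P$ unless stated otherwise, and $\mathcal L_{\rm ERM}$ is the pooled log-loss. For a statistic $\Pi$, let $\mathrm{Bayes}_Q(\Pi)$ be the least error under $Q$ of a classifier that sees only $\Pi$. Throughout,

$$M=K(m-1).$$

A *learner with accuracy $\eta$* receives an adversarially chosen distribution within total variation (TV) distance $\eta$ of the law of $(E,Y,X)$. It returns a possibly randomised predictor. The case $\eta=0$ is the infinite-sample setting of [3, 4].

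## 4. Posterior Risk Matching

Consider minimising $\mathcal L_{\rm ERM}+\lambda\Omega$ over all representations $\Phi$ and all prediction heads. We call $\Omega\ge0$ an *invariance penalty* if it vanishes whenever $(\Phi(X),Y)$ has the same law in all training domains and the head is the Bayes predictor from $\Phi(X)$. Both versions of the RDM penalty qualify, as do those of [2, 8, 10].

**Theorem 1.** *Suppose that $\nu$ has no atoms and that the $mK$ densities $q_{e,y}$ are linearly independent. There is $\tau>0$ such that, for every mixing, every invariance penalty and every $\lambda\ge0$, some predictor has objective value $R^*-\tau$. Every predictor with at most this value has log-loss at least $R^*+\tau/(K-1)$ in the test domain $q_y=\frac1{K-1}\sum_{y'\ne y}\bar q_{y'}$.*

All proofs are given in Section 8. The obstacle is that $m$ domains impose finitely many linear constraints on a function of $S$, and a flexible model can meet them all. We remove it by splitting the data into a continuum of domains. Define

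$$
W_{e,y}=P(E=e,Y=y\mid X),\qquad a_y=\sum_e W_{e,y},\qquad T_{e,y}=W_{e,y}/a_y .
$$

Thus $a$ is the pooled Bayes predictor. The matrix $T$ is the output of the optimal domain discriminator, evaluated at every candidate label. By (1),

$$
T_{e,y}=\frac{q_{e,y}(S)}{\sum_{e'}q_{e',y}(S)}, \tag{2}
$$

so $T$ is an observable function of $S$ alone.

Let $R_f=-\log f_Y(X)$ be the per-sample risk of a predictor $f$. PRM solves

$$
\min_f\ \mathcal L_{\rm ERM}(f)\quad\text{subject to}\quad \mathrm{Law}(R_f\mid T,Y)=\mathrm{Law}(R_f\mid Y). \tag{3}
$$

This is class-conditional RDM, with each value of $T$ treated as a domain.

Put $b_y(S)=P(Y=y\mid S)$. We call the training domains **separating** if $b(S)$ is almost surely a function of $T$.

**Theorem 2.** *If the training domains are separating, then for every mixing $f^*$ is the almost surely unique solution of (3), and*

$$
f^*_y(X)\ \propto\ \pi_y\,\frac{P(Y=y\mid X)}{P(Y=y\mid T)}. \tag{4}
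$$

PRM thus amounts to two classification problems and a division. It requires no knowledge of $g$, of the latent distributions or of their dimensions.

### 4.1 Optimality of PRM

Let $\varphi(c)=\big(\log\frac{\pi_yp_y(c)}{\pi_1p_1(c)}\big)_{y=2}^K$ be the invariant log-odds. We call $C$ *regular* if the law of $\varphi(C)$ is equivalent to Lebesgue measure on $\mathbb R^{K-1}$ and the conditional law of $C$ given $\varphi(C)$ has no atoms. For example, Gaussian classes in dimension at least $K$ are regular if they have a common covariance and affinely independent means.

**Theorem 3.** *Let $C$ be regular, and let learners know all latent distributions but not $g$.*

*(a) For learners with accuracy $0$,*

$$
\inf_{\text{learner}}\ \sup_g\ \sup_Q\ \mathrm{err}_Q=\sup_Q\ \mathrm{Bayes}_Q(W). \tag{5}
$$

*(b) This value equals $\mathrm{err}^*$ if and only if the training domains are separating. If they are not, then $\mathrm{Bayes}_Q(W)>\mathrm{err}^*$ for every neutral $Q$ with positive density.*

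*(c) If $Z$ has a density on $\mathbb R^D$ with $D\ge2$, then the lower bound in (5) also holds with $g$ restricted to $C^\infty$ diffeomorphisms, for every accuracy $\eta>0$.*

Hence PRM, which knows nothing about the latent distributions, attains the optimum whenever a learner that knows them can.

### 4.2 The exact number of domains

We model generic domains by smoothed analysis. An adversary chooses $\nu$ on $\mathbb R^d$ and locally Lipschitz functions $A_{e,y}$. Each density then receives a small random tilt:

$$
q_{e,y}(s)\propto\exp\big(A_{e,y}(s)+\xi_{e,y}\cdot s\big),\qquad \xi_{e,y}\ \text{i.i.d. uniform on }[-\sigma,\sigma]^d. \tag{6}
$$

Here $\sigma>0$ is arbitrary, and the normalising constants are assumed finite. For Gaussians, a tilt just perturbs the mean.

**Theorem 4.** *In model (6), the following hold.*

*(a) If $M>d$, the domains are almost surely separating.*

*(b) If $M<d$, $\nu$ is Lebesgue measure on an open set and the $A_{e,y}$ are $C^1$, the domains are almost surely not separating.*

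*(c) If $M=d$, there are Gaussian base densities for which the domains are almost surely not separating.*

*Consequently, for regular $C$, the least number of domains that guarantees error $\mathrm{err}^*$ in all test domains is $\lfloor d/K\rfloor+2$.*

In particular, two domains suffice when there are more classes than spurious dimensions.

By contrast, when $\nu$ is Lebesgue measure, Theorem 1 applies almost surely for every $m$. Indeed, the functions $e^{A(s)+\xi\cdot s}$ with distinct $\xi$ are linearly independent, so only finitely many of them lie in the span of the other densities.

### 4.3 PRM from finite samples

A direct plug-in version of (4) is unsafe. An estimate of $T$ can leak information about $C$ through arbitrarily small errors, and the second classifier would then divide out the signal. Adding noise closes this leak. Given $\delta>0$, we proceed in three steps.

1. Estimate $\pi$ and $W$. Compute $\hat a$ and $\hat T$ from $\hat W$.
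2. Put $\hat T_\delta=\hat T(X)+\delta N$, with independent $N$ uniform on $[0,1]^{mK}$. Fit a probabilistic classifier $\hat b$ of $Y$ from $\hat T_\delta$.
3. Output $\hat f_y\propto\hat\pi_y\,\hat a_y(X)/\hat b_y(\hat T_\delta)$.

Where a ratio is undefined, any probability vector may be used. The overlap of the domains is measured by

$$
w=\min_{e,y}\min\{W_{e,y},\,b_y(S),\,\pi_y\},\qquad \rho(x)=\inf_{\beta>0}\{P(w<\beta)+x/\beta\}.
$$

We always have $\rho(x)\to0$ as $x\to0$, and $\rho(x)\le2\sqrt{\kappa x}$ if $\mathbb E[1/w]\le\kappa$. Finally, let

$$r(\delta)=\mathbb E\,\|b(S)-P(Y=\cdot\mid T+\delta N)\|_1 .$$

Neither $\rho$ nor $r$ depends on $g$.

**Theorem 5.** *Suppose that $\|\hat\pi-\pi\|_1$, $\mathbb E\|\hat W-W\|_1$ and $\mathbb E\|\hat b(\hat T_\delta)-P(Y=\cdot\mid\hat T_\delta)\|_1$ are all at most $\eta$. Then*

$$
\mathbb E\,\mathrm{TV}(\hat f,f^*)\le\rho\big(12\eta+24\rho(2\eta/\delta)+4r(\delta)\big). \tag{7}
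$$

*A learner with accuracy $\eta/4$ can compute such estimates. For separating domains and $\delta=\sqrt\eta$, the bound tends to zero with $\eta$.*

Convergence transfers to every test domain by absolute continuity. If $q_y\le\Gamma\bar q_y$ for all $y$, then (7) holds in the test domain with an extra factor $\Gamma$.

The next theorem describes how the required accuracy depends on the number of domains.

**Theorem 6.** *Consider (6) with $M>d$ and $\sigma\le1$. Let $\nu$ be a probability measure on the unit ball, on which each $A_{e,y}$ is $L$-Lipschitz ($L\ge1$) and satisfies $|A_{e,y}|\le d$.*

*(a) There is an absolute constant $c$ with the following property. Fix $\varepsilon\in(0,\frac12)$ and $\kappa\ge2$. Outside a set of tilts of probability $\varepsilon$, whenever $\mathbb E[1/w]\le\kappa$, PRM with a suitable $\delta$ achieves $\mathbb E\,\mathrm{TV}(\hat f,f^*)\le\varepsilon$ for every mixing from accuracy*

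$$
\eta=\Big(\frac{\sigma\varepsilon}{\kappa Ld}\Big)^{cM/(M-d)} .
$$

*(b) Let $K=2$ and $M\le2d-2$. There is such a model with $\sigma=d^{-1/2}$, $L=O(d^{3/2})$, $\mathbb E[1/w]=O(m)$ and $\mathrm{err}^*<0.16$ for which the following holds with probability at least $1-2^{-d/2}$. Every learner with accuracy*

$$\eta=2^{-d/(M+2-d)}$$

*has worst-case error at least $\frac12-2^{1-d/2}$ over diffeomorphic mixings, in a test domain with $\Gamma=O(1)$.*

So exponentially small $\eta$ can be necessary when $M=d+O(1)$, while inverse-polynomial $\eta$ suffices once $M\ge1.01d$.

To convert accuracy into samples, suppose the observed law lies in a known class that is covered by $\mathcal N$ TV balls of radius $\eta/6$. The minimum distance estimate then has accuracy $\eta$ with probability $0.99$ from $O(\eta^{-2}\log(2\mathcal N))$ samples [24]. For a $p$-parameter generative model with $\log\mathcal N=O(p\log(1/\eta))$, the sample size is linear in $p$. The number of domains does not depend on $p$.

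## 5. Benchmark Models

### 5.1 ColoredMNIST

In idealised ColoredMNIST [2], $S$ is a colour that agrees with the label with probability $0.8$ or $0.9$. By (2), $T_{1,y}$ equals $8/17$ when the colour agrees with $y$ and $2/3$ otherwise. The two domains are therefore separating.

Exact risk matching also succeeds here. Any predictor's mean risk is affine in the agreement probability, so equality at $0.8$ and $0.9$ forces the same value at the neutral probability $0.5$. The four colour distributions are linearly dependent, and this benchmark cannot reveal the failure in Theorem 1.

### 5.2 Gaussian models

Let $Y$ be uniform on $\{\pm1\}$. Let $C\mid y\sim\mathcal N(y\mu_c,\Sigma_c)$ in dimension at least two, with $\mu_c\ne0$. In domain $e$, let $S\mid y\sim\mathcal N(y\mu_e,\Sigma_e)$ in $\mathbb R^d$. Rosenfeld et al. [3] take $\Sigma_e=\sigma_e^2I$, and Chen et al. [4] take generic $\Sigma_e$.

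**Theorem 7.** *Let $m^*=d+1$ for isotropic covariances and $m^*=\lfloor d/2\rfloor+2$ for general covariances. For Lebesgue-almost every choice of the domain parameters, the minimax error (5) equals $1/2$ if $m<m^*$. If $m\ge m^*$, it equals $\mathrm{err}^*$ and is attained by PRM.*

The value $1/2$ uses non-Gaussian test domains. The thresholds stay the same if test domains must be Gaussian, because the lower bound holds for each $Q$ separately and Theorem 3(b) applies to $\mathcal N(0,I)$.

### 5.3 Analysis

With $m\ge d+1$ generic Gaussian domains, the second stage can be replaced by least squares. The log-odds in domain $e$ are $\varphi(C)+2\beta_e\cdot S$, where $\beta_e=\Sigma_e^{-1}\mu_e$, and the $\beta_e$ affinely span $\mathbb R^d$. Hence $\varphi(C)$ is the affine combination of these log-odds with the smallest within-class variance.

Our results have three limitations. They assume that $C$ and $S$ are independent given $Y$, as in [3, 4]. The rates need overlap, and say little about domains as distinct as photographs and sketches. Finally, the sample bound in Section 4.3 makes no claim about running time, and we report no experiments.

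## 6. Conclusion

We have characterised domain generalisation under arbitrary injective mixing. Agreement across finitely many domains does not single out the invariant predictor. Agreement of risk distributions across the values of the domain posterior does so whenever the task is solvable, and generically this takes $\lfloor d/K\rfloor+2$ domains.

## 7. Supplementary Material

We first collect the facts that the proofs share. Put

$$
G(s)=\Big(\log\frac{q_{e,y}(s)}{q_{1,y}(s)}\Big)_{e\ge2,\ y}\in\mathbb R^M,\qquad \psi(s)=\Big(\log\frac{q_{1,y}(s)}{q_{1,1}(s)}\Big)_{y\ge2}.
$$

By (2), $T$ and $G(S)$ determine each other. Since $b_y\propto\pi_yq_{1,y}/T_{1,y}$ and $\log(W_{1,y}/W_{1,1})=\varphi_y+\psi_y$, we obtain two facts.

**(F1)** The domains are separating if and only if $\psi(S)$ is almost surely a function of $G(S)$.

**(F2)** $W$ and $\big(G(S),\varphi(C)+\psi(S)\big)$ determine each other.

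We also use three elementary inequalities.

**(F3)** For nonnegative vectors, $\big\|p/\|p\|_1-p'/\|p'\|_1\big\|_1\le2\|p-p'\|_1/\|p\|_1$.

**(F4)** Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. Indeed, its derivative in direction $v$ has $\ell_1$ norm equal to a mean absolute deviation of the entries of $v$.

**(F5)** If two laws $p,p'$ of a pair $(V,J)$, with $J$ discrete, are at TV distance $\theta$, then $\mathbb E_p\|p(\cdot\mid V)-p'(\cdot\mid V)\|_1\le4\theta$. To see this, sum and integrate

$$|p(v,j)-p(v)p'(j\mid v)|\le|p(v,j)-p'(v,j)|+p'(j\mid v)\,|p'(v)-p(v)|.$$

## 8. Theoretical Results

### 8.1 Proof of Theorem 1

By linear independence, the map $h\mapsto(\int hq_{e,y}\,d\nu)_{e,y}$ from $L^\infty(\nu)$ to $\mathbb R^{mK}$ is onto. After rescaling, we obtain $|h|\le1$ and $t\in(0,1)$ such that these integrals equal $t$ for $y=1$ and $-t$ for $y\ne1$, for every $e$.

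We apply Lyapunov's convexity theorem in the following form [22]: for finitely many finite atomless measures and any measurable $|h|\le1$, some $\{\pm1\}$-valued function $B$ has the same integrals as $h$. Then $(C,B(S),Y)$ has the same law in every training domain.

The representation $(C,B(S))$ is a function of $X$. With its Bayes head, it has zero penalty and log-loss $R^*-\tau$, where $\tau=I(Y;B\mid C)$. We have $\tau>0$, because observing $B$ multiplies the odds of class 1 by $\big(\frac{1+t}{1-t}\big)^{B}$.

Let $Q$ be the stated test domain. The mixture $\frac1KP+\frac{K-1}KQ$ is neutral, so every predictor has log-loss at least $R^*$ under it. A predictor with objective at most $R^*-\tau$ has log-loss at most $R^*-\tau$ under $P$. Its log-loss under $Q$ is therefore at least $R^*+\tau/(K-1)$. ∎

The gap can be large. Suppose $(E,Y)$ can be guessed from $S$ with error at most $\alpha<\frac12$ for every pair $(e,y)$. The confusion matrix is then within $2\alpha$ of the identity in the $\ell_\infty$ operator norm. Inverting it gives a function $h$ of the guess with $t=1-2\alpha$. For $K=2$, this makes $\tau\to R^*$ as $\alpha\to0$.

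### 8.2 Proof of Theorem 2

As functions of $y$, we have $a_y\propto\pi_yp_y(C)\bar q_y(S)$ and $b_y\propto\pi_y\bar q_y(S)$. Hence $\pi_ya_y/b_y\propto\pi_yp_y(C)\propto f_y^*$. Separation gives $P(Y=\cdot\mid T)=\mathbb E[b(S)\mid T]=b(S)$, which proves (4).

Let $Q_0$ be the neutral domain in which $S$ has its pooled marginal. Then $\omega=dQ_0/dP=\pi_Y/b_Y(S)$ is a function of $(T,Y)$, and $\mathbb E[\omega\mid Y]=1$. For every feasible $f$, the variables $\omega$ and $R_f$ are independent given $Y$. Thus

$$\mathbb E_{Q_0}R_f=\mathbb E[\omega R_f]=\mathbb ER_f=\mathcal L_{\rm ERM}(f).$$

The left side is uniquely minimised by $f^*$. Moreover, $f^*$ is feasible because $R_{f^*}$ is a function of $(C,Y)$. ∎

### 8.3 Proof of Theorem 3

**Lemma 1.** *Let $C$ be regular and let $\Pi$ be a Borel function of $(\varphi(C),S)$. Put $\eta_0=\frac12\mathbb E\|W-\mathbb E[W\mid\Pi]\|_1$. For every test domain $Q$, every learner with accuracy $\eta_0$ satisfies*

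$$\sup_g\ \mathrm{err}_Q\ge\mathrm{Bayes}_Q(\Pi).$$

*If $Z$ has a density on $\mathbb R^D$ with $D\ge2$, the same holds over $C^\infty$ diffeomorphisms for every accuracy $\eta>\eta_0$.*

*Proof.* Let $P_Z$ be the pooled law of $Z$, and identify the latent space with a Borel subset of $\mathbb R$. By (1), the law of $C$ given $(\varphi(C),S)$ equals its law given $\varphi(C)$, which has no atoms. The law of $Z$ given $\Pi$ is therefore a mixture of atomless laws, and its distribution function $F(\cdot\mid\Pi)$ is continuous.

It follows that $U=F(Z\mid\Pi)$ is uniform and independent of $\Pi$, and that $Z=F^{-1}(U\mid\Pi)$ almost surely. For $\theta\in[0,1)$, define

$$g_\theta(Z)=F^{-1}(U+\theta\bmod1\mid\Pi).$$

Each $g_\theta$ is injective on a set of full measure and preserves both $P_Z$ and $\Pi$.

The law $\tilde P(e,y,dz)=\mathbb E[W_{e,y}\mid\Pi](z)\,P_Z(dz)$ is at TV distance $\eta_0$ from $P$, and every $g_\theta$ preserves it. So $\tilde P$ is a valid input under every mixing $g_\theta$, and the learner's output on it does not depend on $\theta$.

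Draw $\theta$ uniformly. Given $(Z,Y)\sim Q$, the input $g_\theta(Z)$ has law $P_Z(\cdot\mid\Pi)$; null sets cause no difficulty since $Q_Z\ll P_Z$. The prediction is thus a randomised function of $\Pi$. Its error, averaged over $\theta$, is at least $\mathrm{Bayes}_Q(\Pi)$. This proves the first claim.

For the second, fix $h=g_\theta$. It suffices to show that, for finitely many probability measures $\lambda_j\ll P_Z$, some diffeomorphism $h'$ makes every $\mathrm{TV}(h'_\#\lambda_j,h_\#\lambda_j)$ arbitrarily small. Applied to the class-conditional training and test laws, this keeps $\tilde P$ valid at accuracy $\eta$ and changes the test error arbitrarily little.

Approximate the densities $d\lambda_j/dP_Z$ in $L^1$ by simple functions on a common finite partition $\{D_i\}$. It remains to send each restriction $P_Z|_{D_i}$ close in TV to $P_Z|_{h(D_i)}$.

The measures $P_Z|_{D_i}$ have densities with disjoint supports. We can therefore approximate them by piecewise uniform measures on finitely many disjoint cubes, with different cubes for different $i$. After slicing and trimming the cubes, each approximation is a sum of uniform measures of one common small mass on disjoint closed boxes. Do the same for $P_Z|_{h(D_i)}$, with the same small mass. Since $P_Z(D_i)=P_Z(h(D_i))$, discarding boxes of small total mass equalises the two counts for each $i$.

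Pair the source and target boxes. As $D\ge2$, we can shrink the source boxes to tiny cubes, move these without collisions to the centres of their targets, and expand them. By the isotopy extension theorem [25, Ch. 8], a diffeomorphism of $\mathbb R^D$ maps each source box affinely onto its target. It carries one approximation exactly to the other. Push-forward does not increase TV, so the claim follows. ∎

**Parts (a) and (c).** By (F2), Lemma 1 applies with $\Pi=W$ and $\eta_0=0$. This gives both lower bounds.

For the upper bound, the randomised classifiers based on $W$ form a convex, weak\*-compact subset of $L^\infty(P_W)^K$. The test domains form a convex set. The error is affine in each argument and weak\*-continuous in the classifier. Under these conditions the minimax theorem [23] lets us exchange the minimum and the supremum. Hence one classifier has error at most $\sup_Q\mathrm{Bayes}_Q(W)$ in every test domain. The learner can apply it, because the observed law determines $W$ as a function of $X$.

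**Part (b).** Under separation, $f^*$ is a function of $W$ by (4). So (5) is at most $\mathrm{err}^*$, and neutral domains give equality.

Conversely, suppose $\mathrm{Bayes}_Q(W)=\mathrm{err}^*$ for a neutral $Q$ with positive density. For $l\in\mathbb R^{K-1}$, let $k(l)$ be the index of the largest entry of $(0,l)$. Ties have probability zero, so $k(\varphi(C))$ is the unique Bayes classifier under $Q$. By (F2), there is a function $\chi$ with

$$k(\varphi(C))=\chi\big(G(S),\varphi(C)+\psi(S)\big)\qquad Q\text{-almost surely}.$$

Under $Q$, the variables $C$ and $S$ are independent. By regularity and Fubini's theorem, for $\nu$-almost every $s$,

$$\chi(G(s),l)=k(l-\psi(s))\quad\text{for Lebesgue-almost every }l.$$

Thus $\{l:\chi(G(s),l)=1\}$ is, up to a null set, the negative orthant translated by $\psi(s)$. This set determines $\psi(s)$, so the domains are separating by (F1). ∎

### 8.4 Proof of Theorem 4

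Additive constants in $G$ and $\psi$ play no role, and we drop them.

**Lemma 2.** *Fix a closed ball of radius $\varrho$ on which every coordinate of $G$ is $\Lambda$-Lipschitz for all tilts. For each $s$ in the ball, $\Delta>0$ and $0<t\le\varrho\Lambda$,*

$$
\Pr_\xi\big(\exists s'\text{ in the ball}:\ |s'-s|\ge\Delta,\ \|G(s')-G(s)\|_\infty\le t\big)\le\Big(\frac{3\varrho\Lambda}t\Big)^d\Big(\frac{2t\sqrt d}{\sigma\Delta}\Big)^M .
$$

*Proof.* The set of admissible $s'$ contains a $(t/\Lambda)$-net with at most $(3\varrho\Lambda/t)^d$ points. On the event in question, some net point $s''$ satisfies $\|G(s'')-G(s)\|_\infty\le2t$.

Condition on the tilts of domain 1. The $M$ coordinates of $G(s'')-G(s)$ are then independent, and each is a constant plus $\xi_{e,y}\cdot(s''-s)$. Some entry of $s''-s$ has size at least $\Delta/\sqrt d$, so each coordinate has density at most $\sqrt d/(2\sigma\Delta)$. A union bound over the net finishes the proof. ∎

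**Part (a).** Let $t\to0$ in Lemma 2, and take countable unions over $\varrho$ and $\Delta$. For each fixed $s$, almost surely no $s'\ne s$ has $G(s')=G(s)$. The set of pairs $(\xi,s)$ admitting such an $s'$ is $\sigma$-compact, so Fubini's theorem applies. Almost surely, then, $G$ is injective on a Borel set of full $\nu$-measure. Its inverse there is Borel, so $S$ is a function of $G(S)$, and (F1) applies.

**Parts (b) and (c).** Call a map *essentially injective* if it is injective on a set of full measure. The map $G$ depends only on the differences $\zeta_{e,y}=\xi_{e,y}-\xi_{1,y}$. Given $\zeta$, the vector $v=\xi_{1,2}-\xi_{1,1}$ has a density. Separation requires

$$\psi_2(s)=A_{1,2}(s)-A_{1,1}(s)+v\cdot s$$

to be almost everywhere a function of $G(s)$. The set of $v$ with this property is empty or an affine subspace. If it is all of $\mathbb R^d$, then every coordinate of $s$ is a function of $G(s)$, so $G$ is essentially injective. It therefore suffices to rule out essential injectivity.

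In (b), work near a point where $DG$ has maximal rank, which is less than $d$. By the constant rank theorem, in suitable $C^1$ coordinates $G$ does not depend on one of the variables. A set of full measure contains two points on some line in that direction, so $G$ is not essentially injective.

In (c), let $\nu$ be Lebesgue measure and take $A_{e,y}=-|s|^2/2$, except that $A_{m,K}=-|s|^2$. Then $G$ consists of $d-1$ linear forms and $-|s-\zeta_{m,K}|^2/2$. Choose a unit vector $u$ on which the linear forms vanish. Reflection in the hyperplane through $\zeta_{m,K}$ normal to $u$ preserves $G$ and Lebesgue measure, so again $G$ is not essentially injective.

The final assertion follows from Theorems 2 and 3, since $M>d$ is equivalent to $m\ge\lfloor d/K\rfloor+2$. ∎

### 8.5 Proof of Theorem 5

For every random variable $U\ge0$, splitting on the event $\{w<\beta\}$ gives

$$\mathbb E\min(1,U/w)\le\rho(\mathbb EU). \tag{8}$$

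Put $T_\delta=T+\delta N$, and let $\theta$ be the TV distance between the laws of $(X,Y,T_\delta)$ and $(X,Y,\hat T_\delta)$. Shifting $\delta N$ by a vector $v$ changes its law by at most $\|v\|_1/\delta$ in TV. By (F3), $\|\hat T-T\|_1\le2\|\hat W-W\|_1/w$. Hence (8) gives $\theta\le\rho(2\eta/\delta)$.

Let $b_\delta(v)=P(Y=\cdot\mid T_\delta=v)$. By (F5) and the assumption on $\hat b$,

$$\mathbb E\|\hat b(\hat T_\delta)-b_\delta(\hat T_\delta)\|_1\le\eta+4\theta.$$

Also, $\mathbb E\|b_\delta(\hat T_\delta)-b(S)\|_1\le r(\delta)+2\theta$, because the integrand lies in $[0,2]$. Therefore

$$U=\|\hat\pi-\pi\|_1+\|\hat a-a\|_1+\|\hat b(\hat T_\delta)-b(S)\|_1$$

satisfies $\mathbb EU\le3\eta+6\theta+r(\delta)$.

Write $\hat f_y\propto\alpha_yf_y^*$, where $\alpha_y=(\hat\pi_y/\pi_y)(\hat a_y/a_y)(b_y/\hat b_y)$. If $u=U/w\le\frac14$, then $|\log\alpha_y|\le4u/3$, and so $|\alpha_y-1|\le2u$. By (F3), this gives $\mathrm{TV}(\hat f,f^*)\le2u$. In all cases, then, $\mathrm{TV}(\hat f,f^*)\le\min(1,4U/w)$, and (8) yields (7).

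A learner with accuracy $\eta/4$ computes $\hat\pi$, $\hat W$ and $\hat b$ as the exact marginal and conditional probabilities under its input. By (F5), all three errors are at most $\eta$.

Finally, $P(Y=\cdot\mid T_\delta)=\mathbb E[b(S)\mid T_\delta]$. It follows that $r(\delta)\le2\,\mathbb E\|b(S)-\chi(T_\delta)\|_1$ for every function $\chi$. Under separation, $b(S)$ is an $L^1$ limit of bounded continuous functions of $T$. Hence $r(\delta)\to0$ as $\delta\to0$. ∎

### 8.6 Proof of Theorem 6

**Part (a).** Let $\Lambda=2(L+\sigma\sqrt d)$. The coordinates of $G$ are $\Lambda$-Lipschitz on the unit ball. By (F4), $b$ is $\Lambda$-Lipschitz into $\ell_1$. Moreover, $q_{e,y}\le e^{4d}$. Set

$$
\gamma=\frac{\varepsilon^2}{500\kappa},\quad \Delta=\frac\gamma\Lambda,\quad H=\frac{6\sqrt d\,\Lambda^2}{\sigma\gamma},\quad t=\Lambda\Big(\frac{\gamma^2}{e^4H}\Big)^{\frac M{M-d}},\quad\delta=\frac{\gamma t}\kappa .
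$$

Call $s$ *bad* if the event in Lemma 2 occurs with $\varrho=1$. Then

$$\mathbb E_\xi\,P(S\text{ is bad})\le e^{4d}H^M(t/\Lambda)^{M-d}\le\gamma^2 .$$

So, with probability at least $1-\gamma\ge1-\varepsilon$ over the tilts, $P(S\text{ is bad})\le\gamma$. Fix such tilts, and suppose $\mathbb E[1/w]\le\kappa$.

Let $S'$ be a conditionally independent copy of $S$ given $T_\delta$. Then $r(\delta)\le\mathbb E\|b(S)-b(S')\|_1$ and $\|T(S)-T(S')\|_\infty\le\delta$.

Every entry of $T$ is at least $w$. By Markov's inequality, all entries of $T(S)$ and $T(S')$ are at least $2\gamma/\kappa=2\delta/t$, except with probability $4\gamma$. In that case $\|G(S)-G(S')\|_\infty\le t$. If in addition $S$ is not bad, then $|S-S'|<\Delta$. Therefore

$$r(\delta)\le\Lambda\Delta+2\cdot5\gamma=11\gamma.$$

For estimation errors at most $\gamma^2\delta/(2\kappa)$, the bound (7) is at most $2\sqrt{\kappa(12+48+44)\gamma}\le\varepsilon$. Accuracy $\gamma^2\delta/(8\kappa)$ thus suffices. This quantity is at least $(\sigma\varepsilon/(\kappa Ld))^{cM/(M-d)}$ for an absolute constant $c$.

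**Part (b).** We fold the spurious space so that exponentially many regions, with unrelated effects on the label, give nearly the same value of $T$.

Use balanced labels $\pm1$ and $C\mid y\sim\mathcal N((y,0),I_2)$, so that $\mathrm{err}^*<0.16$. Let $\nu$ be the law of $s=x/\sqrt d$, with $x$ uniform on $[0,1]^d$. As a linear form in $x$, each $\xi_{e,y}\cdot s$ has coefficients in $[-1/d,1/d]$.

Divide $[0,1]^d$ into $129^d$ equal subcubes $J$, and give each a sign $\epsilon_J$. On $J$, put

$$u(x)=\epsilon_J\min\{1,\ 516\,d\cdot\mathrm{dist}(x,\partial J)\},$$

and put $u=0$ outside the cube. Then $\nu(|u|=1)=(1-\frac1{2d})^d\ge\frac12$.

Number the pairs $(e,y)$ as $j=1,\dots,2m$, noting that $d<2m\le2d$. Let $z(v)$ be the distance from $129v$ to the nearest even integer. Define

$$H_j=\mathbf 1_{\{j\le d\}}\,z(x_j)+\xi_j\cdot s\in[-1,2],\qquad q_{e,y}\propto\exp(H_{e,y}+yu).$$

This is an instance of (6) with $L=O(d^{3/2})$. The densities are bounded above and below by absolute constants, so $\mathbb E[1/w]=O(m)$.

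Let $t=2^{-d/(2m-d)}\le\frac12$. The values of $(\lfloor H_j/t\rfloor)_j$ divide the cube into at most $(4/t)^{2m}$ *cells*, which do not depend on the signs. On each $J$, the map $x\mapsto(H_1,\dots,H_d)$ is affine with least singular value at least $128$. Hence $\nu(J\cap D)\le(t/128)^d$ for every cell $D$. Define the imbalance

$$\mathcal I=\sum_D\big|\nu(D,u=1)-\nu(D,u=-1)\big| .$$

For independent uniform signs, two applications of Cauchy–Schwarz give

$$
\mathbb E_\epsilon\,\mathcal I\le\sum_D\sqrt{(t/128)^d\,\nu(D)}\le\sqrt{(t/128)^d(4/t)^{2m}}\le2^{-d}.
$$

We can therefore fix signs with $\mathbb E_\xi\,\mathcal I\le2^{-d}$. With probability at least $1-2^{-d/2}$ over the tilts, we then have $\mathcal I\le2^{-d/2}$.

Let $\Pi$ consist of the cell and the number $C_1+u$. The vector $W$ is the softmax of $H_{e,y}+y(C_1+u)$ plus constants. By (F4), $\|W-\mathbb E[W\mid\Pi]\|_1\le t$. So Lemma 1 applies to diffeomorphisms at accuracy $t$.

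Take the test domain with class-conditional laws $\nu(\cdot\mid u=-y)$. Since $d\ge3$, both conditioning events have measure at least $(\frac12-\mathcal I)/2>0.07$, so $\Gamma=O(1)$. In both classes, $C_1+u$ is standard normal and independent of the cell. By (F3), the two laws of the cell are within $4\mathcal I$ in TV. Thus $\mathrm{Bayes}_Q(\Pi)\ge\frac12-2\mathcal I$. Since $2m=M+2$, this is the claim. ∎

### 8.7 Proof of Theorem 7

We use the parameters $\beta_e=\Sigma_e^{-1}\mu_e$ and $\Sigma_e^{-1}$, a change of variables that preserves null sets. Up to an invertible affine map,

$$
G(s)=\big((\beta_e-\beta_1)\cdot s,\ \ s^\top(\Sigma_e^{-1}-\Sigma_1^{-1})s\big)_{e\ge2}.
$$

With class $-1$ as the reference, $\psi(s)=2\beta_1\cdot s$.

**Step 1: for $m\ge m^*$, $G$ is generically essentially injective.** In the isotropic case, its linear part is generically injective.

In the general case, $M>d$. Draw the parameters uniformly from any box of admissible values, condition on those of domain 1, and fix $s\ne0$. For $s'\ne\pm s$, both $s'-s$ and $s's'^\top-ss^\top$ are nonzero. The $M$ coordinates of $G(s')-G(s)$ are therefore independent, and their densities are bounded uniformly over compact sets of $s'$ that avoid $\pm s$.

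The net argument of Lemma 2 bounds the probability of a collision in such a set by $O(t^{M-d})$, which tends to zero. The point $-s$ collides with $s$ only if $(\beta_2-\beta_1)\cdot s=0$, an event of probability zero. Fubini's theorem gives essential injectivity. The domains are therefore separating, and Theorem 2 applies.

**Step 2: for $m<m^*$, $G$ is generically not essentially injective.** In the isotropic case, reflection along a vector orthogonal to all $\beta_e-\beta_1$ preserves $G$. In the general case, the constant rank argument of Section 8.4 applies whenever $DG$ has rank below $d$ everywhere.

It remains to treat $M=d=2j$, where $j=m-1$, with $DG$ invertible somewhere. Generically, the linear part of $G$ has a $j$-dimensional kernel $\mathcal K$. By the net argument, the $j$ quadratic forms generically have no common zero on its $(j-1)$-dimensional unit sphere. Hence $G:\mathbb R^d\to\mathbb R^d$ is proper, and the number of preimages has the same parity at all regular values [25, Ch. 5].

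Choose a nonzero regular value $v$ of the quadratic part restricted to $\mathcal K$. Then $(0,v)$ is a regular value of $G$, and its preimages come in pairs $\pm s$. So the parity is even.

The image of $G$ has interior points, and by Sard's theorem it contains a regular value. That value has at least two preimages. Disjoint neighbourhoods of them are mapped diffeomorphically onto the same open set, which rules out essential injectivity.

**Step 3: the minimax error is then $1/2$.** Given the differences $\beta_e-\beta_1$ and the covariances, the vectors $\beta_1$ for which $\psi$ is a function of $G$ form a proper subspace. We discard this null set.

Let $S,S'$ be conditionally independent copies given $G(S)$, and put $\Xi=\psi(S')-\psi(S)$. The support of $\Xi$ contains a point $\Xi_0\ne0$. We also have $\varphi(C)\mid y\sim\mathcal N(y\alpha,2\alpha)$, where $\alpha=2\mu_c^\top\Sigma_c^{-1}\mu_c$. Put $\lambda=2\alpha/\Xi_0$.

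Condition on the event $|\Xi-\Xi_0|<\varepsilon$, and let $q_+$ and $q_-$ be the resulting densities of $\lambda S$ and $\lambda S'$. They define a test domain $Q$. Each coordinate of $G$ is homogeneous, so $G(\lambda S)=G(\lambda S')$.

Given $(S,S')$, the variable $\varphi+\psi$ is Gaussian with variance $2\alpha$ in both classes. Its two means differ by

$$|2\alpha-\lambda\Xi|<|\lambda|\varepsilon .$$

By (F2), the TV distance between the two class-conditional laws of $W$ tends to zero with $\varepsilon$. Hence $\sup_Q\mathrm{Bayes}_Q(W)=\frac12$, and Theorem 3(a) completes the proof. ∎
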